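# Self-Certifying Robust Optimization via Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

When the constraints of an optimization problem are estimated from $n$ samples, robust optimization guards against the error with an ellipsoid whose scale $\lambda$ must be chosen. Yabe and Maehara choose it by bounding the error over a reduced decision domain. We ask whether the robust solution itself reveals that $\lambda$ was large enough. For convex problems whose constraints are estimated from independent normal samples, we prove that it does. With high probability, a true constraint holds if the degrees of freedom of the solution are clearly below $(n-2)\lambda^2/(1+\lambda^2)$, and fails if they are clearly above. The bounds hold for all $n\ge3$, with unknown covariance, in every dimension. On a compact domain, the feasibility guarantee is also uniform in the number of constraints. The resulting algorithm competes with an oracle that knows the true parameters. On an explicit family of problems, its excess value-at-risk is $O(1/\sqrt n)$, whereas that of domain reduction is $\Omega(\sqrt{d/n})$, where $d$ is the parameter dimension.

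## 1 Introduction

### 1.1 Problem Setting

A decision computed from estimated constraints tends to exploit the estimation error. Consider the problem

$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad g_k(x,\theta_k):=\theta_k^\top v_k(x)+b_k(x)\ge0,\quad k=1,\dots,K,$$

where $\mathcal X\subseteq\mathbf R^m$ and $\theta=(\theta_1,\dots,\theta_K)\in\mathbf R^d$. We observe $n$ i.i.d. samples whose mean is the true parameter $\theta^*$. Let $\hat\theta_k$ and $\hat\Sigma_k$ be the sample mean and sample covariance (with divisor $n$) of the $k$th block. Put $r_k(x):=(v_k(x)^\top\hat\Sigma_kv_k(x))^{1/2}$. The ellipsoidal robust counterpart [3] with scale $\lambda>0$ is

$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad g_k(x,\hat\theta_k)\ge\lambda r_k(x),\quad k=1,\dots,K.\tag{1}$$

Let $\hat x(\lambda)$ be its optimal solution of least norm. Every event concerning $\hat x(\lambda)$ is understood to include its existence. Put $f^*(x)=f(x)$ if $x$ satisfies the true constraints, and $f^*=\infty$ if it does not or if no solution is returned. Write $\mathrm{VaR}_\delta$ for the $(1-\delta)$-quantile, where $0<\delta<1$. Yabe and Maehara [15] posed the following problem.

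**Problem 1.** Choose $\hat\lambda$ from the samples so as to minimize $\mathrm{VaR}_\delta[f^*(\hat x(\hat\lambda))]$.

### 1.2 Standard Approach

The classical choice makes the ellipsoid a confidence region [4], which gives a scale of order $\sqrt{d/n}$. A finer choice uses the largest error over a domain $\mathcal Y\subseteq\mathcal X$:

$$\mu(\mathcal Y):=\inf\{\mu\ge0: |(\hat\theta_k-\theta_k^*)^\top v_k(x)|\le\mu r_k(x)\ \text{ for all }k\text{ and all }x\in\mathcal Y\}.$$

If $\hat x(\lambda)\in\mathcal Y$ and $\lambda\ge\mu(\mathcal Y)$, then $\hat x(\lambda)$ is truly feasible.

Up to corrections that vanish as $n\to\infty$, the empirical domain reduction of [15] works as follows. It takes a quantile $\hat\mu$ of $\mu(\mathcal X)$, at a level tending to one, and forms

$$\hat{\mathcal Y}=\{x\in\mathcal X: f(x)\le f(\hat x(3\hat\mu)),\ g_k(x,\hat\theta_k)\ge-\hat\mu r_k(x)\text{ for all }k\}.$$

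It then outputs the $(1-\delta)$-quantile of $\mu(\hat{\mathcal Y})$, with $\hat{\mathcal Y}$ treated as fixed. For a fixed problem with a unique optimum, $\sqrt n$ times this scale is asymptotically at most the chi quantile $\chi_1^{-1}(1-\delta/K)$. For a given $n$, however, the first step may remove nothing.

### 1.3 Our Approach and Results

In the experiment of [15], the selected scale is close to a $\chi_4$ quantile, and the authors read this as the selection of a four-dimensional subspace. This suggests a question. *Is there an actual dimension, computable from the robust solution, that decides whether a scale is large enough?*

We show that there is. Let $\hat\theta_k-\Delta_k$ be the worst-case parameter for the $k$th constraint at $\hat x(\lambda)$, and let $\mathrm{df}_k(\lambda)$ be the divergence of $\Delta_k$ with respect to $\hat\theta_k$. Put

$$M:=n-2,\qquad \Lambda:=\lambda\sqrt{\frac{M}{1+\lambda^2}},\qquad K_*:=\begin{cases}\min\{K,2m+2\}&\text{if $\mathcal X$ is compact,}\\ K&\text{otherwise.}\end{cases}$$

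**Theorem 2** (Informal version of Theorems 12 and 14). *Suppose that the problem is convex and the blocks are independent and normal. Each of the following holds with probability at least $1-\delta$.*

1. *If $\max_k\sqrt{\mathrm{df}_k(\lambda)}\le\Lambda-\sqrt{2\log(K_*/\delta)}$, then $\hat x(\lambda)$ satisfies all true constraints.*
2. *For a given $k$, if $\Lambda+\sqrt{2\log(1/\delta)}\le\sqrt{\mathrm{df}_k(\lambda)}<\infty$, then $\hat x(\lambda)$ violates the $k$th true constraint.*
3. *Algorithm 1 does at least as well as every scale on its grid whose solution satisfies the true constraints with a small margin.*

The dimension $d$ does not appear, even in a logarithm, and it may exceed $n$. No sample is held out, and the true optimum need not be unique.

**Example 3.** Consider the portfolio problem of maximizing $x_0$ subject to $\theta^\top x-x_0\ge0$, with $x$ in the probability simplex. Almost surely on $\{r(\hat x)>0\}$, $\mathrm{df}$ is the number of items held minus one. The test then compares this count with $\Lambda^2\approx n\lambda^2$.

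The proof has three steps.

#### 1.3.1 Parametrization by the Solution

By convexity, the solution does not change when the center and the scale of the ellipsoid move together so as to fix the worst-case parameter. This gives coordinates on the sample space in which the solution does not depend on $\lambda$. The Jacobian is a polynomial with nonnegative coefficients, and $\mathrm{df}$ is its logarithmic derivative.

#### 1.3.2 Probability Evaluation

We compare the experiment with one that has another scale and another noise level. For a suitable pairing of the two, all Gaussian factors cancel and only a ratio of Jacobians remains. Helly's theorem then replaces $K$ by $K_*$.

#### 1.3.3 Scale Selection

The algorithm increases the scale until the solution passes the test. It has to start from below, because enlarging a safe scale can make it unsafe (Section 5).

### 1.4 Related studies

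Chernozhukov et al. [7] calibrate the same penalty by a uniform error bound over all decisions. Zrnic and Fithian [16, 17] localize such bounds to competitive candidates. Hong et al. [10] and Lam and Qian [11] reduce the dependence on dimension by splitting the sample, so they certify a solution computed from part of the data. The idea of searching along the solution path is taken from [11].

Judging a solution by its observed complexity is the principle of wait-and-judge scenario optimization [6]. Counting essential constraints by Helly's theorem follows [5]. Those works concern the violation of a newly sampled constraint. Chi-squared tests with data-dependent degrees of freedom are known for a fixed polyhedral hypothesis [1, 8], whereas our hypothesis is selected by the optimizer.

The link between divergence and optimism is Stein's identity [13]. Paulsen and Söhl [12] obtain a bias correction of this form for unconstrained portfolios with known covariance, and Bellec and Zhang [2] give second-moment identities. Inverting optimality conditions to obtain a density, with a Jacobian as in the Steiner–Weyl tube formula, is a technique of selective inference [14].

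To our knowledge, earlier work gives neither a two-sided finite-sample feasibility criterion for (1) nor an oracle inequality for the scale of its full-sample solution.

## 2 Preliminary

### 2.1 Technical lemmas

We use two standard results.

**Lemma 4** (Semialgebraic sets; see [9]). *Sets and maps defined by first-order formulas from semialgebraic data are semialgebraic. They have the following properties.*

1. *A map on $D\subseteq\mathbf R^d$ is $C^2$ on a semialgebraic set $D^\circ\subseteq D$ that is open in $\mathbf R^d$ and satisfies $\dim(D\setminus D^\circ)<d$.*
2. *The boundary of a subset of $\mathbf R^d$ has dimension less than $d$, and sets of dimension less than $d$ are Lebesgue null.*
3. *The dimension of the domain of a map is at least that of its image, and at most that of its image plus the largest dimension of a fiber.*

**Lemma 5** (Helly's theorem). *If finitely many convex subsets of $\mathbf R^m$ have empty intersection, then so do some $m+1$ or fewer of them.*

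### 2.2 Model and degrees of freedom

We assume the following throughout.

**Assumption 6.** The set $\mathcal X$ is closed and convex, $f:\mathbf R^m\to\mathbf R$ is convex, each $v_k$ is affine, and each $b_k:\mathbf R^m\to\mathbf R$ is concave. All of them are semialgebraic. There are $n\ge3$ normal samples. The $K$ blocks are independent and have unknown positive definite covariances.

This covers linear, second-order cone and semidefinite programs with uncertain linear constraints.

**Definition 7.** Let $\hat x=\hat x(\lambda)$. If $r_k(\hat x)>0$, define

$$\Delta_k:=\frac{\lambda\hat\Sigma_kv_k(\hat x)}{r_k(\hat x)},\qquad \mathrm{df}_k:=\operatorname{tr}\frac{\partial\Delta_k}{\partial\hat\theta_k},\qquad T_k:=\frac{(\hat\theta_k-\theta_k^*)^\top v_k(\hat x)}{r_k(\hat x)}.$$

Put $\mathrm{df}_k=0$ if $v_k(\hat x)=0$. Put $\mathrm{df}_k=\infty$ if $v_k(\hat x)\ne0$ and $r_k(\hat x)=0$.

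The derivative exists almost surely by Lemma 4. The last case has probability zero when $n$ exceeds the dimension of $\theta_k$. The degrees of freedom $\mathrm{df}_k$ are observable, while the standardized error $T_k$ is not.

To study one constraint, we condition on the other blocks and absorb their robust constraints into $\mathcal X$. This preserves Assumption 6. We drop the index $k$ and write $d$ for the dimension of the block and $\Sigma$ for its covariance. Replace $v$ by $\Sigma^{1/2}v$ and $b$ by $\sqrt n\,b$, and put $y=\sqrt n\,\Sigma^{-1/2}\hat\theta$. The robust constraint becomes

$$g(x,y)=y^\top v(x)+b(x)\ge\lambda\|Gv(x)\|.\tag{2}$$

Here $y\sim\mathcal N(y^*,I_d)$, and $G$ is an independent $(M+1)\times d$ standard normal matrix. The true constraint is $g(x,y^*)\ge0$. This change of coordinates preserves $\mathrm{df}$ and $T$.

## 3 Probability Evaluation

### 3.1 Geometric characterization of the robust solution

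For $x',x\in\mathcal X$, write $x'\prec x$ if $(f(x'),\|x'\|)$ is lexicographically smaller than $(f(x),\|x\|)$. The solution under (2) is the unique feasible point that no feasible point precedes.

Let $x\in\mathcal X$ satisfy $Gv(x)\ne0$, and define

$$u=\frac{v(x)}{\|v(x)\|},\quad R=\|Gu\|,\quad e=\frac{Gu}R,\quad q=G^\top e,\quad W=G-eq^\top,\quad p=y-\lambda q.\tag{3}$$

Then $q^\top u=R$, $Wu=0$ and $W^\top e=0$. The vector $p$ is the worst-case parameter for $x$, and $\Delta=\lambda q$ at the solution.

**Lemma 8.** *For a matrix $G$ with any number of rows, $x$ is the solution if and only if the following hold:*

- *(a) $g(x,p)\ge0$;*
- *(b) $g(x',p)\le0$ for all $x'\prec x$;*
- *(c) $Wv(x')\neq0$ for all $x'\prec x$ with $g(x',p)=0$.*

Given $p$ and $W$, these conditions involve neither $q$ nor $\lambda$.

We call the case $(y,G,\lambda)=(z,I_d,1)$ the *reference problem*. Let $D$ be the set of $z\in\mathbf R^d$ for which it has a solution $x(z)$ with $v(x(z))\ne0$. Define $u(z)$ by (3), so that $p(z)=z-u(z)$.

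**Lemma 9.** *There is an open semialgebraic $D^\circ\subseteq D$, with $\dim(D\setminus D^\circ)<d$, on which $u$ is $C^2$ and $A:=\partial u/\partial z$ has the following properties. It satisfies $u^\top A=0$ and $\operatorname{rank}A\le m$. Its restriction to $u^\perp$ is symmetric with eigenvalues in $[0,1]$.*

### 3.2 Change of variables

Let $\mathcal B$ be the set of triples $\omega=(z,e,W)$ with $z\in D$, $e$ a unit vector in $\mathbf R^{M+1}$, $Wu(z)=0$ and $W^\top e=0$, such that (c) holds for $x(z)$, $p(z)$ and $W$. We give $\mathcal B$ the measure $dz\,de\,dW$. Here $de$ is surface measure and $dW$ is Lebesgue measure on $\{W:Wu(z)=0,\ W^\top e=0\}$.

**Proposition 10.** *For every $\lambda>0$, the map*

$$\Psi_\lambda(\omega,q):=(p(z)+\lambda q,\ W+eq^\top)$$

*is a bijection from $\{(\omega,q)\in\mathcal B\times\mathbf R^d:R=q^\top u(z)>0\}$ onto the set of $(y,G)$ that have a solution $x$ with $Gv(x)\ne0$. That solution is $x(z)$. The points with $z\notin D^\circ$ have a null image. Elsewhere the Jacobian has the form*

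$$Q_\omega(R,\lambda)=\sum_{i=0}^{\min\{M,m\}}a_i(\omega)\lambda^iR^{M-i},\qquad a_i(\omega)\ge0.$$

*Moreover, $\mathrm{df}=\lambda\,\partial_\lambda\log Q_\omega(R,\lambda)$ for almost every $(y,G)$ in the image.*

In particular, a finite $\mathrm{df}_k$ lies in $[0,\min\{M,m\}]$ almost surely. The next inequality relates it to the unobserved error.

**Theorem 11.** *Let $\varphi=\arctan\lambda$ and $-\varphi<h<\pi/2-\varphi$. Define*

$$E_h:=(\cos h-T_k\sin h)^{M-\mathrm{df}_k}\,(\cos h+\lambda^{-1}\sin h)^{\mathrm{df}_k}$$

*if $r_k(\hat x)>0$ and $\cos h-T_k\sin h>0$, and $E_h:=0$ otherwise. Then $\mathrm E[E_h]\le1$.*

The derivative of $\log E_h$ at $h=0$ vanishes when $T_k=\mathrm{df}_k/(\lambda(M-\mathrm{df}_k))$. This value equals $\lambda$ exactly when $\mathrm{df}_k=\Lambda^2$, which explains the location of the threshold below.

### 3.3 The feasibility threshold

Put $\beta=\lambda^2/(1+\lambda^2)$, so that $\Lambda^2=M\beta$. For $\alpha\in[0,1]$, define

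$$B(\alpha):=\exp\left(-\frac M2\left[\alpha\log\frac\alpha\beta+(1-\alpha)\log\frac{1-\alpha}{1-\beta}\right]\right).$$

Since relative entropy dominates the squared Hellinger distance,

$$B(\alpha)\le\exp\left(-\tfrac12\big(\Lambda-\sqrt{M\alpha}\big)^2\right).\tag{4}$$

**Theorem 12.** *(i) For $0\le\alpha\le\beta$,*

$$\mathrm{Prob}\big(\exists k:\ g_k(\hat x,\theta_k^*)<0\ \text{ and }\ \mathrm{df}_k\le M\alpha\big)\le K_*B(\alpha).$$

*(ii) For $\beta\le\alpha\le1$ and every $k$,*

$$\mathrm{Prob}\big(g_k(\hat x,\theta_k^*)\ge0\ \text{ and }\ M\alpha\le\mathrm{df}_k<\infty\big)\le B(\alpha).$$

Part (i) also gives a scale that can be fixed in advance.

**Corollary 13.** *Let $\mathcal X$ be compact and $\Lambda\ge\sqrt m+\sqrt{2\log((2m+2)/\delta)}$. Then, for all $d$ and $K$, the probability that $\hat x(\lambda)$ violates a true constraint is at most $\delta$.*

By comparison, the asymptotic bound $\chi_1^{-1}(1-\delta/K)$ of [15] grows like $\sqrt{2\log K}$.

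## 4 Empirical Scale Selection

### 4.1 Self-certification algorithm

For integers $1\le j<\sqrt M$, define

$$\lambda_j=\frac j{\sqrt{M-j^2}},\qquad c_j=\sqrt{2\log\frac{2K_*j(j+1)}\delta},\qquad \bar c_j=\sqrt{2\log\frac{2Kj(j+1)}\delta}.$$

The scale $\lambda_j$ corresponds to $\Lambda=j$.

> **Algorithm 1.** For $j=1,2,\dots$ with $j<\sqrt M$:
> 1. Solve (1) with $\lambda=\lambda_j$.
> 2. If a solution exists and $\sqrt{\mathrm{df}_k(\lambda_j)}\le j-c_j$ for all $k$, output $\hat\lambda=\lambda_j$ and stop.
>
> If no index passes, return no solution.

### 4.2 Theoretical analysis

We say that $x$ has *margin* $s$ if, for all $k$, $g_k(x,\theta_k^*)\ge s\,r_k(x)$, and $r_k(x)>0$ unless $v_k(x)=0$. Put $s_j=10\bar c_j/\sqrt M$ and

$$f_{\rm oracle}:=\min\{f(\hat x(\lambda_j)):\ s_j\le\lambda_j\le1,\ \hat x(\lambda_j)\text{ has margin }s_j\},$$

with $\min\emptyset=\infty$. This is the value obtained by an oracle that sees both the samples and $\theta^*$ and is only required to keep the margin.

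**Theorem 14.** *Algorithm 1 returns a truly infeasible solution with probability at most $\delta/2$. With probability at least $1-\delta$,*

$$f^*(\hat x(\hat\lambda))\le f_{\rm oracle}.$$

*Hence $\mathrm{VaR}_{\delta+\delta'}[f^*(\hat x(\hat\lambda))]\le\mathrm{VaR}_{\delta'}[f_{\rm oracle}]$ for $0<\delta'<1-\delta$.*

The theorem gives a comparison with every domain reduction at once. Suppose that $n>d$, and let $\mathcal Y$ be any domain, possibly chosen using the samples and $\theta^*$. If $\hat x(\lambda_j)\in\mathcal Y$ and $\mu(\mathcal Y)+s_j\le\lambda_j\le1$, then $\hat x(\lambda_j)$ has margin $s_j$. Thus $f_{\rm oracle}\le f(\hat x(\lambda_j))$.

The test is also nearly necessary. By Theorem 12(ii) and (4), with probability at least $1-\delta/2$, every truly feasible $\hat x(\lambda_j)$ with finite degrees of freedom satisfies $\sqrt{\mathrm{df}_k}<j+\bar c_j$ for all $k$.

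**Remark 15.** The algorithm solves fewer than $\sqrt n$ convex programs and uses only their first-order sensitivities. It needs no simulation and no optimization over a nonconvex reduced domain.

## 5 Examples

### 5.1 Setting

We compare the methods analytically on Example 3, with identity covariance and

$$\theta^*=\left(\tfrac1{10}\sqrt{d/n},\,0,\dots,0\right).$$

The objective is $f=-x_0$, and the true optimum is unique, with value $f_{\rm opt}=-\frac1{10}\sqrt{d/n}$. We fix $\delta$, and let first $n\to\infty$ and then $d\to\infty$. Let $j_0$ be the least integer with $j_0\ge c_{j_0}$. It depends only on $\delta$.

### 5.2 Results

**Proposition 16.** *(i) With probability tending to one, $\hat x(\lambda)$ is truly feasible for $\lambda=\frac1{20}\sqrt{d/n}$, infeasible for $\lambda=\frac13\sqrt{d/n}$, and feasible for $\lambda=2\sqrt{d/n}$.*

*(ii) For all large $d$, and all $n$ large enough depending on $d$, the excess value-at-risk $\mathrm{VaR}_\delta[f^*(\hat x(\hat\lambda))]-f_{\rm opt}$ of Algorithm 1 is at most $2j_0/\sqrt n$. That of the domain reduction in Section 1.2 is at least $(\sqrt d/10-1/2)/\sqrt n$.*

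The safe scales therefore need not form an interval. Part (ii) is consistent with the limit theorem of [15], which keeps $\theta^*$ fixed as $n$ grows.

**Remark 17.** Theorem 12(i) needs both convexity and independent blocks. In the following two examples, take $\theta^*=0$ and identity covariance.

First, replace the simplex in Example 3 by its vertices. The selected vertex is locally constant, so $\mathrm{df}=0$. Yet the constraint is violated with probability tending to one as $d\to\infty$.

Second, keep the simplex, add a constraint $L\theta_0+\theta^\top x\ge x_0'$ that shares $\theta$, and maximize $Lx_0'+x_0$. Fix $\Lambda$, and let $n\to\infty$ and then $L\to\infty$. The solution becomes the vertex with the largest $\hat\theta_i$, and both degrees of freedom vanish. The original constraint again fails with probability tending to one as $d\to\infty$.

## 6 Concluding remarks

Outside a narrow window, the degrees of freedom of a robust solution determine whether it is truly feasible. This yields a finite-sample oracle inequality for Problem 1 with no dependence on the parameter dimension.

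Assumption 6 is stronger than the model of [15], which allows non-normal samples, nonconvex problems and shared parameters. Remark 17 rules out the last two extensions for this criterion, and we have not proved a version for non-normal samples. Our constants are not optimized. For a fixed problem with a unique optimum and small $K$, the limiting scale of [15] is smaller than ours.

## References

1. D. Al Mohamad, J. J. Goeman, E. W. van Zwet and E. A. Cator. Adaptive critical value for constrained likelihood ratio testing. arXiv:1806.01325.
2. P. C. Bellec and C.-H. Zhang. Second order Stein: SURE for SURE and other applications in high-dimensional inference. arXiv:1811.04121.
3. A. Ben-Tal, L. El Ghaoui and A. Nemirovski. *Robust Optimization*. Princeton University Press, 2009.
4. D. Bertsimas, V. Gupta and N. Kallus. Data-driven robust optimization. *Math. Program.* 167, 2018.
5. G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.* 102, 2005.
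6. M. C. Campi and S. Garatti. Wait-and-judge scenario optimization. *Math. Program.* 167, 2018.
7. V. Chernozhukov, S. Lee, A. M. Rosen and L. Sun. Policy learning with confidence. arXiv:2502.10653.
8. G. Cox and X. Shi. Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. *Rev. Econ. Stud.* 90, 2023.
9. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
10. L. J. Hong, Z. Huang and H. Lam. Learning-based robust optimization: procedures and statistical guarantees. arXiv:1704.04342.
11. H. Lam and H. Qian. Combating conservativeness in data-driven optimization under uncertainty: a solution path approach. arXiv:1909.06477.
12. D. Paulsen and J. Söhl. Noise fit, estimation error and a Sharpe information criterion. arXiv:1602.06186.
13. C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1981.
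14. X. Tian Harris, S. Panigrahi, J. Markovic, N. Bi and J. Taylor. Selective sampling after solving a convex problem. arXiv:1609.05609.
15. A. Yabe and T. Maehara. Tightly robust optimization via empirical domain reduction. arXiv:2003.00248.
16. T. Zrnic and W. Fithian. Locally simultaneous inference. *Ann. Statist.* 52, 2024.
17. T. Zrnic and W. Fithian. A flexible defense against the winner's curse. arXiv:2411.18569.

## A Proofs

### A.1 Proofs for Section 1

**Proof of the formula in Example 3.** By Lemma 4, the support $S$ of the portfolio is locally constant at almost every sample. The solution then solves the problem restricted to $S$, so locally $\Delta$ does not depend on $\hat\theta_i$ for $i\notin S$.

By optimality, $\hat\theta_i-\Delta_i$ is constant over $i\in S$. Averaging with weights $\hat x_i$ shows that the constant is $\hat x_0$. Hence $\mathrm{df}=|S|-\sum_i\partial\hat x_0/\partial\hat\theta_i$. The sum equals one, because adding a number to every $\hat\theta_i$ adds it to $\hat x_0$. ∎

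### A.2 Proofs for Section 3

**Proof of Lemma 8.** At a point $x'$, constraint (2) reads $g(x',p)\ge\rho(x')$, where

$$\rho(x'):=\lambda\left(\sqrt{(q^\top v(x'))^2+\|Wv(x')\|^2}-q^\top v(x')\right)\ge0.$$

We have $\rho(x)=0$, and $\rho(x')>0$ whenever $Wv(x')\ne0$. Thus (a) says that $x$ is feasible, and (b) and (c) imply that no $x'\prec x$ is feasible.

Conversely, suppose that (a) holds and some $x'\prec x$ violates (b) or (c). Put $x_t=(1-t)x+tx'$ for $0<t<1$. Convexity gives $x_t\prec x$ and $g(x_t,p)\ge t\,g(x',p)$. Also $Wv(x_t)=tWv(x')$, and $q^\top v(x_t)\to q^\top v(x)>0$ as $t\to0$. For small $t$, therefore,

$$\rho(x_t)\le\frac{\lambda t^2\|Wv(x')\|^2}{2q^\top v(x_t)}\le t\,g(x',p).$$

The last step holds because either $g(x',p)>0$, or both $g(x',p)$ and $Wv(x')$ vanish. So $x_t$ is feasible and $x$ is not the solution. ∎

**Proof of Lemma 9.** Put $F(z)=f(x(z))$ and $H(z)=\|x(z)\|^2$. By Lemma 4, choose $D^\circ$ on which $x(\cdot)$, $F$ and $H$ are $C^2$. Remove from it the boundaries of the zero sets of $\nabla F$ and $\nabla H$. Since $\|u\|=1$, we have $u^\top A=0$. Since $u$ is a smooth function of $x(z)\in\mathbf R^m$, we have $\operatorname{rank}A\le m$.

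For $z,z'\in D$, two comparisons hold in the lexicographic order.

- If $u(z)^\top(z'-z)\ge0$, then $x(z)$ is feasible for $z'$. Hence $(F,H)(z')\le(F,H)(z)$.
- If $\|z'-p(z)\|<1$, then $g(x(z'),p(z))>g(x(z'),z')-\|v(x(z'))\|\ge0$. By Lemma 8(b), $(F,H)(z')\ge(F,H)(z)$.

Fix $z\in D^\circ$. Suppose first that $F$ and $H$ are both constant near $z$. The first comparison and uniqueness of the solution then give $x(z')=x(z)$ on a half-ball at $z$. Hence $A=0$.

Otherwise, put $\psi=F$ if $\nabla F(z)\ne0$, and $\psi=H$ if $F$ is constant near $z$. In both cases $\nabla\psi(z)\ne0$, and both comparisons hold locally for $\psi$. The first gives $u=-\nabla\psi/\|\nabla\psi\|$ near $z$. Thus, for $\xi,\xi'\perp u$,

$$\xi'^\top A\xi=-\frac{\xi'^\top\nabla^2\psi\,\xi}{\|\nabla\psi\|},$$

which is symmetric in $\xi$ and $\xi'$.

Let $\xi\perp u$ be a unit vector. By the first comparison, $\psi(z+t\xi)$ has a local maximum at $t=0$, so $\xi^\top A\xi\ge0$. By the second comparison and continuity, $\psi(p+u\cos t+\xi\sin t)$ has a local minimum at $t=0$. Its second derivative there is $\xi^\top\nabla^2\psi\,\xi+\|\nabla\psi\|$, so $\xi^\top A\xi\le1$. ∎

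**Proof of Proposition 10.** *Bijection.* Let $(y,G)=\Psi_\lambda(\omega,q)$. Formula (3) at $x(z)$ returns the given $e$, $q$, $W$ and $p(z)$. Conditions (a) and (b) hold by Lemma 8 for the reference problem, and (c) holds by the definition of $\mathcal B$. So $x(z)$ is the solution for $(y,G)$. The map is injective, because (3) and $z=p+u$ recover $(\omega,q)$ from $(y,G)$ and its solution.

Conversely, let $x$ be the solution for $(y,G)$, with $Gv(x)\ne0$. Since $Wu=0$, condition (c) for $W$ implies (c) for $I-uu^\top$. By Lemma 8, $x$ solves the reference problem at $z=p+u$. Thus $(y,G)$ is in the image.

The coordinates $z,e,W,q$ have total dimension $d+M+M(d-1)+d$, which is the dimension of $(y,G)$. By Lemma 4, the points with $z\notin D^\circ$ therefore have a null image.

*Jacobian.* We differentiate $\Psi_\lambda$ on the manifold obtained by taking $z\in D^\circ$ and omitting (c). As coordinates for $W$, use its entries in locally chosen $C^1$ orthonormal bases of $e^\perp$ and $u(z)^\perp$. Let dots denote variations, and let $\Pi_e$ and $\Pi_u$ be the projections onto $e^\perp$ and $u^\perp$.

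Differentiating $Wu=0$ and $W^\top e=0$ gives $\dot Wu=-WA\dot z$ and $\dot W^\top e=-W^\top\dot e$. Hence

$$\dot y=(I-A)\dot z+\lambda\dot q,\qquad \dot G^\top e=\dot q-W^\top\dot e,\qquad \Pi_e\dot Gu=R\dot e-WA\dot z.\tag{5}$$

The remaining orthogonal component of $\dot G$ is $\Pi_e\dot G\Pi_u$. The coordinates of $W$ affect only this component, and they do so isometrically. So the Jacobian is the absolute determinant of (5) in $(\dot z,\dot e,\dot q)$. Row operations replace the first equation by

$$\dot y-\lambda\dot G^\top e-\frac\lambda RW^\top\Pi_e\dot Gu=C\dot z,\qquad C:=I-A+\frac\lambda RW^\top WA.$$

The system is now block triangular, with determinant $R^M\det C$ up to sign.

Since $u^\top C=u^\top$, we may compute $\det C$ on $u^\perp$. Take an orthonormal eigenbasis of $A$ on $u^\perp$, with eigenvalues $\kappa_i\in[0,1]$. Multilinearity in the columns gives

$$\det C=\sum_{S\subseteq\{1,\dots,d-1\}}\left(\frac\lambda R\right)^{|S|}\det\big((W^\top W)_{SS}\big)\prod_{i\in S}\kappa_i\prod_{i\notin S}(1-\kappa_i).$$

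Every term is nonnegative. A term vanishes if $|S|$ exceeds $\operatorname{rank}W\le M$ or $\operatorname{rank}A\le m$. This proves the form of $Q_\omega$.

*Degrees of freedom.* By Lemma 4, $\Psi_\lambda^{-1}$ is $C^1$ near almost every point of the image, and its derivative satisfies (5). Setting $\dot G=0$ gives $\dot y=C\dot z$ for every $\dot y$, so $C$ is invertible. It also gives $\lambda\dot q=(\lambda/R)W^\top WA\dot z$. Therefore

$$\mathrm{df}=\operatorname{tr}\left(\frac\lambda RW^\top WA\,C^{-1}\right)=\lambda\,\partial_\lambda\log\det C.\qquad∎$$

**Proof of Theorem 11.** We work in the conditional model (2). Put

$$\varphi'=\varphi+h,\qquad \sigma=\frac{\cos\varphi'}{\cos\varphi},\qquad \lambda'=\frac{\sin\varphi'}{\cos\varphi}.$$

Then $\sigma^2+\lambda'^2=1+\lambda^2=:L^2$. Let $\mathrm{Prob}'$ denote the experiment with $y\sim\mathcal N(y^*,\sigma^2I_d)$, the same independent matrix $G$, and scale $\lambda'$. Write $w=p(z)-y^*$. Completing the square gives

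$$\|q'\|^2+\frac{\|w+\lambda'q'\|^2}{\sigma^2}=\frac{\|w\|^2}{L^2}+\frac{L^2}{\sigma^2}\left\|q'+\frac{\lambda'w}{L^2}\right\|^2.$$

By Proposition 10, the coordinates $(\omega,q')$ under $\mathrm{Prob}'$ have the sub-probability density

$$\gamma(\omega)\,\sigma^{-d}\exp\left(-\frac{L^2}{2\sigma^2}\left\|q'+\frac{\lambda'w}{L^2}\right\|^2\right)Q_\omega(R',\lambda')\,\mathbf 1\{R'>0\}.\tag{6}$$

Here $R'=q'^\top u$. The factor $\gamma(\omega)$ is a constant multiple of $\exp(-\|W\|_F^2/2-\|w\|^2/(2L^2))$ and does not depend on $h$. The case $h=0$ is the original experiment.

In (6), substitute

$$q'+\frac{\lambda'w}{L^2}=\sigma\left(q+\frac{\lambda w}{L^2}\right).$$

This cancels $\sigma^{-d}$ and turns the exponential factor into that of the original experiment. Discarding the region where the original density vanishes, we obtain, for every measurable $Z\subseteq D$,

$$\mathrm{Prob}'(z\in Z)\ge\mathrm E\left[\mathbf 1\{z\in Z,\ R'>0\}\frac{Q_\omega(R',\lambda')}{Q_\omega(R,\lambda)}\right].$$

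We have $\sigma\lambda-\lambda'=-L^2\sin h$, $\sigma=\cos h-\lambda\sin h$ and $u^\top w=(T-\lambda)R$. It follows that

$$\frac{R'}R=\sigma-(T-\lambda)\sin h=\cos h-T\sin h,\qquad \frac{\lambda'}\lambda=\cos h+\lambda^{-1}\sin h.$$

By Proposition 10, the weights $\pi_i=a_i\lambda^iR^{M-i}/Q_\omega(R,\lambda)$ form a probability distribution with mean $\mathrm{df}$. When $R'>0$, Jensen's inequality gives

$$\frac{Q_\omega(R',\lambda')}{Q_\omega(R,\lambda)}=\sum_i\pi_i\left(\frac{R'}R\right)^{M-i}\left(\frac{\lambda'}\lambda\right)^i\ge E_h.$$

Hence

$$\mathrm E[\mathbf 1\{z\in Z\}E_h]\le\mathrm{Prob}'(z\in Z).\tag{7}$$

Take $Z=D$ and average over the other blocks. ∎

**Proof of Theorem 12.** The case $\alpha=\beta$ is trivial, and the cases $\alpha\in\{0,1\}$ follow by taking limits. Otherwise choose $h$ with $\sin^2\varphi'=\alpha$. Then

$$\cos h-\lambda\sin h=\sqrt{\frac{1-\alpha}{1-\beta}},\qquad \cos h+\lambda^{-1}\sin h=\sqrt{\frac\alpha\beta}.$$

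At $T=\lambda$ and $\mathrm{df}=M\alpha$, we therefore have $E_h=1/B(\alpha)$.

*Part (ii).* Here $h>0$, so the first of the two displayed numbers is below one and the second is above one. If the robust constraint holds strictly, then by convexity $\hat x$ is also the solution without it. In that case $\hat x$ and $\Delta$ are locally constant in $\hat\theta_k$, and $\mathrm{df}=0$.

On the event in (ii), the robust constraint thus holds with equality, and true feasibility gives $T\le\lambda$. Together with $M\alpha\le\mathrm{df}\le M$, this gives $E_h\ge1/B(\alpha)$. Markov's inequality proves (ii).

*Part (i) with factor $K$.* Here $h<0$, so the first displayed number is above one and the second is below one. Let $V_k$ be the event that the $k$th true constraint is violated and $\mathrm{df}_k\le M\alpha$. On $V_k$ we have $v_k(\hat x)\ne0$, since otherwise the robust and true constraints would agree at $\hat x$. Hence $r_k(\hat x)>0$ and $T_k>\lambda$, which gives $E_h\ge1/B(\alpha)$.

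Writing $\mathrm{Prob}_k$ for probability conditional on the other blocks, we get $\mathrm{Prob}_k(V_k)\le B(\alpha)$. A union bound gives the factor $K$.

*Part (i) for compact $\mathcal X$.* Let $\mathcal C_k\subseteq\mathcal X$ be the set satisfying the $k$th robust constraint, and put $\mathcal X_k=\mathcal X\cap\bigcap_{l\ne k}\mathcal C_l$. If $\mathcal X_k\ne\emptyset$, let $x^\circ$ be its $\prec$-minimum. Let $U_k$ be the event that $\mathcal X_k\ne\emptyset$ and $x^\circ\notin\mathcal C_k$.

At most $m+1$ of the events $U_k$ occur. To see this, put $\mathcal H=\mathcal X$ if (1) is infeasible, and $\mathcal H=\{x\in\mathcal X:x\prec\hat x\}$ otherwise. The sets $\mathcal C_k\cap\mathcal H$ are convex and have empty intersection. By Lemma 5, some $m+1$ or fewer of them already have empty intersection. For any index $k$ outside this subfamily, $\mathcal X_k\cap\mathcal H=\emptyset$. Then either $\mathcal X_k$ is empty or $x^\circ=\hat x$, so $U_k$ does not occur.

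Thus $\sum_k\mathrm{Prob}(U_k)\le m+1$, and it suffices to prove

$$\mathrm{Prob}_k(V_k)\le2B(\alpha)\,\mathrm{Prob}_k(U_k).\tag{8}$$

We may assume $\mathcal X_k\ne\emptyset$. The point $x^\circ$ is fixed under $\mathrm{Prob}_k$. If $g(x^\circ,y^*)<0$, then $\mathrm{Prob}_k(U_k)\ge1/2$ by symmetry of the noise, and (8) follows.

If $g(x^\circ,y^*)\ge0$, then $V_k$ implies $\hat x\ne x^\circ$. Inequality (7) with $Z=\{z:x(z)\ne x^\circ\}$ gives

$$\mathrm{Prob}_k(V_k)\le B(\alpha)\,\mathrm{Prob}'(x^\circ\text{ violates the robust constraint}).$$

The last probability is zero if $v(x^\circ)=0$. Otherwise it equals

$$P(\varphi'):=\mathrm{Prob}(\xi\cos\varphi'+\chi\sin\varphi'>a),\qquad a:=\frac{g(x^\circ,y^*)\cos\varphi}{\|v(x^\circ)\|}\ge0,$$

where $\xi\sim\mathcal N(0,1)$ and $\chi\sim\chi_{M+1}$ are independent.

In polar coordinates, the angle of $(\xi,\chi)$ is independent of the radius and has density proportional to $\sin^M\vartheta$ on $(0,\pi)$. This density is symmetric and unimodal about $\pi/2$. Given the radius, the event defining $P(\varphi')$ says that the angle lies in an interval centered at $\varphi'$, whose length does not depend on $\varphi'$. Hence $P$ is nondecreasing on $(0,\pi/2)$. Since $\varphi'<\varphi$, we get $P(\varphi')\le P(\varphi)=\mathrm{Prob}_k(U_k)$, which proves (8). ∎

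**Proof of Corollary 13.** We have $M>\Lambda^2>m$. The span of the range of $v$ has dimension at most $m+1$, so $G$ is almost surely injective on it. Hence every $\mathrm{df}_k$ is finite, and it is at most $m$ by Proposition 10. Apply Theorem 12(i) with $\alpha=m/M$, together with (4). ∎

### A.3 Proofs for Section 4

**Proof of Theorem 14.** By Theorem 12(i) and (4), the probability that some index passes the test with a truly infeasible solution is at most

$$\sum_jK_*\exp(-c_j^2/2)\le\delta/2.$$

Next fix $k$, and fix $j$ with $s_j\le\lambda_j\le1$. Write $\lambda=\lambda_j$, $s=s_j$ and $c=\bar c_j$. Then $j\ge\lambda\sqrt{M/2}>c\ge c_j$. Put $\nu=(j-c)^2$ and $\tau=\lambda-s\in[0,1]$.

Suppose that $\hat x(\lambda)$ has margin $s$ but fails the test for constraint $k$. Then $\nu<\mathrm{df}_k\le M$. As in the proof of Theorem 12(ii), the robust constraint holds with equality, so $T_k\le\tau$.

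Choose $h\in(0,\pi/4)$ with $\eta:=\tan h=c/(2\sqrt M)\le1/20$. This is allowed in Theorem 11 because $\varphi\le\pi/4$. On the event just described,

$$E_h\ge(1+\eta^2)^{-M/2}(1-\tau\eta)^{M-\nu}(1+\eta/\lambda)^\nu.$$

We use $t-t^2/2\le\log(1+t)\le t$ for $t\ge0$, and $\log(1-t)\ge-t-t^2$ for $0\le t\le1/2$. Since $\nu\le j^2\le M\lambda^2$, these give

$$\log E_h\ge\eta\Gamma-2M\eta^2,\qquad \Gamma:=\frac\nu\lambda-(M-\nu)\tau=(M-\nu)s-\frac{(1+\lambda^2)(j^2-\nu)}\lambda.$$

Now $M-\nu\ge M/2$, $j^2-\nu\le2jc$ and $(1+\lambda^2)j/\lambda\le\sqrt{2M}$. Hence $\Gamma\ge(5-2\sqrt2)c\sqrt M\ge2c\sqrt M$, and $\log E_h\ge c^2/2$. By Theorem 11, the event has probability at most $\exp(-\bar c_j^2/2)$. The sum of these bounds over $k$ and $j$ is at most $\delta/2$.

Outside the two exceptional events, suppose that $f_{\rm oracle}$ is finite and attained at $j$. Then $j$ passes the test, so $\hat\lambda\le\lambda_j$ and the returned solution is truly feasible. The optimal value of (1) is nondecreasing in $\lambda$, so $f^*(\hat x(\hat\lambda))\le f_{\rm oracle}$. The value-at-risk inequality follows by a union bound. ∎

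### A.4 Proofs for Section 5

**Proof of Proposition 16.** The vector $y=\sqrt n\,\hat\theta$ has law $\mathcal N(y^*,I_d)$ with $y^*=(\sqrt d/10,0,\dots,0)$, and $\hat\Sigma\to I_d$ as $n\to\infty$. For $\lambda=l/\sqrt n$, the limiting problem maximizes $y^\top x-l\|x\|$ over the simplex. Its optimal value $\tau$ and its unique solution are given by

$$\sum_i(y_i-\tau)_+^2=l^2,\qquad x_i\propto(y_i-\tau)_+.$$

By compactness and uniqueness, the robust portfolio and $\sqrt n\,\hat x_0$ converge to these. If $y_1-\max_{i>1}y_i>l$, the optimality conditions at the first vertex are strict, so the portfolio equals that vertex for large $n$.

Let $\xi\sim\mathcal N(0,1)$. For fixed $t$, as $d\to\infty$,

$$\frac1d\sum_i(y_i-t)_+^2\to\frac1{100}+\mathrm E(\xi-t)_+^2\quad\text{in probability}.\tag{9}$$

The limit is $0.51$ at $t=0$, lies in $(0.21,0.23)$ at $t=1/2$, and lies in $(0.08,0.09)$ at $t=1$. The statements below hold with probability tending to one.

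(i) For $l=\sqrt d/20$, the solution is the first vertex. It is truly feasible because $y_1-y_1^*<l$. For $l=2\sqrt d$, the solution is truly feasible because $\|y-y^*\|<l$.

For $l=\sqrt d/3$, (9) gives $1/2<\tau<1$. Since $\mathrm E(\xi-1)_+>0.08$, the true value of the portfolio is

$$y^{*\top}x=\frac{y_1^*(y_1-\tau)}{\sum_i(y_i-\tau)_+}\le\frac{0.01+o(1)}{0.08}<\tau.$$

So the true constraint is violated.

(ii) Algorithm 1 cannot stop before $j_0$. At $j_0$ the solution is the first vertex, so $\mathrm{df}=0$ and the algorithm stops. In the limit, $\sqrt n(f(\hat x)-f_{\rm opt})=j_0-\xi$ with $\xi=y_1-y_1^*$, and the solution is truly feasible when $\xi<j_0$. Since $\mathrm{Prob}(|\xi|\ge j_0)\le\exp(-j_0^2/2)\le\delta/4$, the first bound follows.

For domain reduction, the limit of $\sqrt n\,\mu(\mathcal X)$ is at least $\|(y-y^*)_+\|=(1+o(1))\sqrt{d/2}$. By (9) at $t=0$, we have $3\sqrt n\,\hat\mu>2\|y_+\|$. Hence $f(\hat x(3\hat\mu))>0$. On the event $\mu(\mathcal X)\le\hat\mu$, every portfolio $x$ satisfies

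$$\hat\theta^\top x\ge(\hat\theta-\theta^*)^\top x\ge-\hat\mu\,r(x).$$

So $(0,x)\in\hat{\mathcal Y}$ for every portfolio $x$, and the second step takes its supremum over the whole simplex. It returns $l\ge(1-o(1))\sqrt{d/2}$. By (9), $\tau<1/2$, and therefore $\sqrt n(f^*(\hat x)-f_{\rm opt})\ge\sqrt d/10-1/2$. ∎
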